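# Steepest descent with self-adjusting radii for quasidifferentiable optimization problems

Claude

*Autonomous unpublished manuscript*

## Preface

Pallaschke and Recht studied a steepest descent method for finding ε-inf-stationary points of functions with an upper semicontinuous quasidifferential.

We keep their direction and their line search, but let the earlier iterates determine the radii of the method. For the same class of functions, every limit point is then exactly inf-stationary. The number of iterates near a non-stationary point satisfies a logarithmic bound that does not involve the dimension. No deterministic rule for the radii improves the order of this bound uniformly in the dimension. We also obtain rates of convergence for two subclasses.

## 0. Introduction

Demyanov, Gamidov and Sivelina [6] designed a descent method for the class $\mathcal F$ of functions

$$f(x)=F(x,\phi_1(x),\dots,\phi_p(x)),\qquad \phi_i=\max_{j\in I_i}\phi_{ij},$$

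with $C^1$ data $F,\phi_{ij}$ and finite sets $I_i$. Their method searches a bundle of directions at each step, and they suggested that nonsmoothness makes this necessary.

Pallaschke and Recht [13] passed to general functions with an upper semicontinuous (u.s.c.) quasidifferential. They use a single direction, computed from the quasidifferentials in two balls of fixed radii ε and μ. Their theorem asserts that every limit point is ε-inf-stationary. Section 2 shows that this fails for the method as formulated in [13].

We prove that one direction is nevertheless enough, even for exact stationarity, if the radii follow a simple deterministic rule.

- **Theorem 1.** For any locally bounded quasidifferential, the rate of steepest descent at a limit point is at most the jump of the quasidifferential there. Under the hypotheses of [13], every limit point is therefore inf-stationary. Moreover, each non-stationary point is then the centre of a ball of explicit radius σ containing fewer than $\log_2(1/\sigma)$ iterates.
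- **Theorem 2.** For semialgebraic u.s.c. data and bounded iterates, the function values converge at a polynomial rate. For differences of convex functions, a small radius certifies that an almost inf-stationary point is nearby, and convergence to a sharp minimum is linear.
- **Theorem 3.** With exact line search and arbitrary choice among steepest directions, no radii prescribed in advance guarantee inf-stationary limit points. Among bounds independent of the dimension, the logarithmic bound is optimal up to a constant factor for deterministic rules.

Exact stationarity is known for other methods. Kiwiel [10] obtains it almost surely on $\mathcal F$, with two randomly selected directions per step. Codifferential descent, analysed by Dolgopolik [7] under a uniform approximation hypothesis, searches a family of directions at each step. The deterministic methods of [12, 14] solve families of convex subproblems and concern differences of convex functions.

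Greenstein and Hallak [9] obtain stationarity almost surely for all locally Lipschitz, directionally differentiable functions bounded below, by adding a random trial step. Their regularity assumptions are weaker than ours, and their trial step needs only function values. Its waiting time, however, can be exponential in the dimension (Section 6).

The new point here is a deterministic guarantee for the whole class of [13], with one direction per step and an optimal dimension-free bound on the time spent near a non-stationary point. We count iterations only. The direction problem is the nonconvex one of [13], whose cost we do not estimate, and the earlier iterates must be stored.

Enlarging a subdifferential over a ball goes back to Goldstein [8]; see [11] for the choice of the radius in his method. Our rule builds nets of iterates much as cover trees do [3]. Related ideas are the use of past points in the covering step of [1] and the resetting of trust-region radii [15].

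## 1. Steepest descent method

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for closed balls, and put $B=B(0,1)$.

Let $f:\mathbb R^n\to\mathbb R$ be quasidifferentiable. For each $x$ fix a quasidifferential, that is, a pair $[\underline\partial f(x),\overline\partial f(x)]$ of nonempty compact convex sets with

$$f'(x;d)=\max_{v\in\underline\partial f(x)}\langle v,d\rangle+\min_{w\in\overline\partial f(x)}\langle w,d\rangle .$$

We always assume that both mappings are locally bounded. This holds if they are u.s.c. On a segment, $f$ is then continuous with bounded right derivative, so $f$ is Lipschitz on bounded sets. Consequently its difference quotients at any point converge uniformly for $d\in B$.

The rate of steepest descent is

$$a(x)=-\min_{d\in B}f'(x;d)\ge 0 .$$

The point $x$ is *inf-stationary* if $a(x)=0$, or equivalently if $-\overline\partial f(x)\subset\underline\partial f(x)$.

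**Definition** (after [13]). For $\varepsilon,\mu>0$ put

$$\underline\partial_\varepsilon f(x)=\overline{\operatorname{conv}}\bigcup_{y\in B(x,\varepsilon)}\underline\partial f(y),\qquad 
\overline\partial_\mu f(x)=\overline{\operatorname{conv}}\bigcup_{y\in B(x,\mu)}\overline\partial f(y).$$

The point $x$ is *ε-inf-stationary* if $-\overline\partial f(x)\subset\underline\partial_\varepsilon f(x)$. Let $w_0$ attain the maximum, and $v_0$ the corresponding minimum, in

$$\max_{w\in\overline\partial_\mu f(x)}\ \min_{v\in\underline\partial_\varepsilon f(x)}|v+w| .$$

Then $g=-(v_0+w_0)/|v_0+w_0|$ is called an *(ε,μ)-direction* at $x$. If $v_0+w_0=0$, we put $g=0$.

In [13] the sets are enlarged on a neighbourhood of the points of nondifferentiability. We take this neighbourhood to be $\mathbb R^n$.

Every (ε,μ)-direction minimizes over $B$ the function

$$m(d)=\max_{v\in\underline\partial_\varepsilon f(x)}\langle v,d\rangle+\min_{w\in\overline\partial_\mu f(x)}\langle w,d\rangle. \tag{1}$$

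Indeed, given $d\in B$, take $w$ attaining the minimum in (1) and $v$ nearest to $-w$. Then $m(d)\ge\langle v+w,d\rangle\ge-|v_0+w_0|$. On the other hand, the projection inequality $\langle v+w_0,v_0+w_0\rangle\ge|v_0+w_0|^2$, valid for all $v\in\underline\partial_\varepsilon f(x)$, gives $m(g)\le-|v_0+w_0|$.

**The method.** Choose any $x_0$. For $k=0,1,\dots$ proceed as follows.

1. The *level* $j_k$ is the least integer $j\ge0$ for which there is no $i<k$ with $j_i=j$ and $|x_i-x_k|\le2^{-j-1}$. Put $r_k=2^{-j_k}$.
2. Let $g_k$ be any $(r_k,r_k)$-direction at $x_k$. Denote the corresponding function (1) by $m_k$.
3. Choose $x_{k+1}$ with

$$f(x_{k+1})\le\min_{0\le\alpha\le1}f(x_k+\alpha g_k). \tag{2}$$

The main instance of (2) is the *exact line search* of [13]: $x_{k+1}=x_k+\alpha_kg_k$, where $\alpha_k$ minimizes $f(x_k+\alpha g_k)$ over $\alpha\ge0$. For definiteness we take the smallest minimizer, which exists if $f$ has bounded level sets. Iterates are counted by their indices, also when points repeat.

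The values $f(x_k)$ are nonincreasing, and step 1 has two immediate consequences.

**(R1)** Two iterates of the same level $j$ are more than $2^{-j-1}$ apart.

**(R2)** If $0\le j<j_k$, there is an $i<k$ with $j_i=j$ and $|x_i-x_k|\le2^{-j-1}$.

By comparison of volumes, a ball of radius $R$ contains at most $(1+2R/s)^n$ points with mutual distances greater than $s$. By (R1), it therefore contains at most

$$(1+4R\,2^j)^n \tag{3}$$

iterates of level $j$.

## 2. A motivating example

Fix any $\varepsilon,\mu>0$ and consider on $\mathbb R$ the function

$$f(y)=y+\min(0,y)+\frac5{2\mu}\min(0,y)^2 .$$

It belongs to $\mathcal F$ and has bounded level sets. Take $\underline\partial f\equiv\{0\}$, and let $\overline\partial f(y)$ be $\{2+5y/\mu\}$, $[1,2]$ or $\{1\}$ according as $y<0$, $y=0$ or $y>0$. These mappings and their enlargements are u.s.c., which is hypothesis (i) of [13]. Hypothesis (ii), a Lipschitz condition on $f'(x;\cdot)$, holds for every quasidifferentiable function.

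At $x_0=0$ we have $\overline\partial_\mu f(0)=[-3,2]$. The only (ε,μ)-direction is $g=1$, along which $f$ increases. With fixed radii the method stays at $0$ forever, although $0$ is not ε-inf-stationary.

The gap in [13] is in the last display of the proof. It assumes that the line search along the chosen direction does at least as well as one along an auxiliary direction.

Now let $\mu=1$ in the definition of $f$, and apply the method of Section 1 with exact line search. Again $x_1=0$. But then $r_1=1/2$ and $\overline\partial_{1/2}f(0)=[-1/2,2]$. Hence $g_1=-1$, and $x_2=-2/5$ is the minimizer.

## 3. A convergence theorem

For $z\in\mathbb R^n$ and $\rho>0$ put

$$\underline\omega(z,\rho)=\sup\{\operatorname{dist}(v,\underline\partial f(z)) : v\in\underline\partial f(y),\ |y-z|\le\rho\}.$$

Define $\overline\omega(z,\rho)$ in the same way from $\overline\partial f$, and let

$$\omega(z,\rho)=\underline\omega(z,\rho)+\overline\omega(z,\rho),\qquad \omega(z)=\lim_{\rho\downarrow0}\omega(z,\rho).$$

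The *jump* $\omega(z)$ vanishes exactly when both mappings are u.s.c. at $z$. We also need the error

$$\tau(z,\rho)=\max_{d\in B}\Big(\frac{f(z+\rho d)-f(z)}\rho-f'(z;d)\Big)\ge0,$$

which tends to $0$ with ρ.

**Theorem 1.** *Let $f$ have a locally bounded quasidifferential, and let $(x_k)$ be generated by the method of Section 1.*

*(a) Let $z\in\mathbb R^n$ and $0<\rho\le1$, and let $L$ be a Lipschitz constant of $f$ on $B(z,2\rho)$. Suppose that*

$$\gamma=a(z)-\omega(z,\rho)-\tau(z,\rho)>0,\qquad\text{and put}\quad \sigma=\frac{\gamma\rho}{16L}.$$

*Then fewer than $\log_2(1/\sigma)$ indices $k$ satisfy $|x_k-z|\le\sigma$, and $r_k>4\sigma$ for each of them.*

*(b) Every limit point $x^*$ satisfies $a(x^*)\le\omega(x^*)$. In particular, $x^*$ is inf-stationary if the quasidifferential is u.s.c. at this one point.*

*(c) If $(x_k)$ is bounded, then $r_k\to0$.*

**Proof.** (a) Choose the integer $J$ so that $s=2^{-J}$ satisfies $4\sigma<s\le8\sigma$. Since $\gamma\le a(z)\le L$, we have

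$$2s\le\rho,\qquad \gamma\rho\ge2Ls . \tag{4}$$

In particular $J\ge1$. Put $U=B(z,s/4)$, which contains $B(z,\sigma)$.

We claim that every iterate in $U$ has level at most $J$. Suppose that $x_k\in U$ and $j_k>J$. By (R2) there is an $i<k$ with $r_i=s$ and $|x_i-z|\le3s/4$. Thus $z\in B(x_i,s)\subset B(z,\rho)$, and therefore

$$\underline\partial f(z)\subset\underline\partial_sf(x_i)\subset\underline\partial f(z)+\underline\omega(z,\rho)B,$$

$$\overline\partial f(z)\subset\overline\partial_sf(x_i)\subset\overline\partial f(z)+\overline\omega(z,\rho)B .$$

For all $d\in B$ it follows that

$$f'(z;d)-\overline\omega(z,\rho)\le m_i(d)\le f'(z;d)+\underline\omega(z,\rho). \tag{5}$$

Since $g_i$ minimizes $m_i$ on $B$, we obtain $f'(z;g_i)\le-a(z)+\omega(z,\rho)$. Hence $f(z+\rho g_i)\le f(z)-\gamma\rho$. By (2) and (4),

$$f(x_k)\le f(x_{i+1})\le f(x_i+\rho g_i)\le f(z)-\gamma\rho+\tfrac34Ls\le f(z)-\tfrac54Ls .$$

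But $x_k\in U$ implies $f(x_k)\ge f(z)-\frac14Ls$. This contradiction proves the claim, and with it $r_k\ge s>4\sigma$.

Two iterates in $U$ are at most $2^{-J-1}$ apart. By the claim and (R1), their levels are different. So $U$ contains at most $J+1=\log_2(2/s)<\log_2(1/\sigma)$ iterates.

(b) If $a(x^*)>\omega(x^*)$, then $\gamma>0$ for $z=x^*$ and small ρ. By (a), $x^*$ is not a limit point.

(c) By (3), each level occurs only finitely often. QED.

**Remark 1.** Equality can hold in (b) with both sides positive. Take $f(y)=y+y^2\sin(1/y)$, $f(0)=0$, with quasidifferential $[\{f'(y)\},\{0\}]$. Then $a(0)=\omega(0)=1$. The zeros of $f'$ accumulate at $0$, so the method with exact line search never leaves $0$.

**Remark 2.** For (b), one function value can replace the line search. It suffices that

$$f(x_{k+1})\le\min\{f(x_k),\,f(x_k+\sqrt{r_k}\,g_k)\}.$$

Indeed, if $a(z)>\omega(z)$, take $s=2^{-J}$ and $\rho=\sqrt s$. Then (4) holds for large $J$, and the argument for $U$ uses only the step length ρ.

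**Remark 3.** The enlarged sets enter only through (5). Limit points thus remain inf-stationary if (1) is replaced by any model $m$ that, for each $z$, tends to $f'(z;\cdot)$ uniformly on $B$ as $r\to0$ and $|x-z|\le r$. For $f\in\mathcal F$ one can take

$$m(d)=\langle\nabla_xF,d\rangle+\sum_i\frac{\partial F}{\partial\phi_i}\max\{\langle\nabla\phi_{ij}(x),d\rangle:\ \phi_{ij}(x)\ge\phi_i(x)-\sqrt r\}.$$

For small $r$, the selected indices are exactly those active at $z$. This model needs only values and gradients at $x$.

## 4. Speed of convergence

In the next theorem the radius serves as a bound for the error. The selection of a stable scale in part (b) is a pigeonhole argument of the kind used in quantitative stratification [5].

**Theorem 2.** *Let $(x_k)$ be generated by the method of Section 1.*

*(a) Let $f$ be semialgebraic, let $\underline\partial f$ and $\overline\partial f$ be u.s.c. with semialgebraic graphs, and let $(x_k)$ be bounded. Let $S$ be the set of inf-stationary points and $f^*=\lim f(x_k)$. Then there are $C,\theta>0$ with*

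$$\operatorname{dist}(x_k,S)\le Cr_k^{\theta},\qquad f(x_k)-f^*\le Ck^{-\theta/n}\qquad(k\ge1).$$

*(b) Let $f=f_1-f_2$ with finite convex $f_1,f_2$, and use the quasidifferential $[\partial f_1,-\partial f_2]$. For $0<\delta\le L$ there is a number Γ, depending only on $n$ and $L/\delta$, with the following property. If $f_1,f_2$ are $L$-Lipschitz on $B(x_k,2)$ and $\Gamma r_k\le1$, then $B(x_k,\Gamma r_k)$ contains a point $y$ with $a(y)\le\delta$.*

*(c) For $f$ and its quasidifferential as in (b), suppose that $x_k\to x^*$ and that $x^*$ is a sharp minimum, that is, $f'(x^*;d)>0$ for $d\ne0$. Then $|x_k-x^*|\le C\beta^k$ for some $C>0$ and $\beta\in(0,1)$.*

**Proof.** (a) We use three standard facts from [4, Chapter 2]:

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
- A positive semialgebraic function of $t>0$ is bounded below by a power of $t$ near $0$.
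- A semialgebraic set is a finite union of connected $C^1$ manifolds.

By Theorem 1, $S\neq\emptyset$. Let $X$ be a closed ball containing the iterates, and let $L>0$ be a Lipschitz constant of $f$ on $X+2B$. For $z\in X$ and $0<\rho\le1$ with $\gamma>0$, let $\sigma(z,\rho)$ be the radius in Theorem 1(a).

For $t>0$ put $K_t=\{x\in X:\operatorname{dist}(x,S)\ge t\}$. Let $\lambda(t)$ be the supremum of all $\lambda\in(0,1]$ such that the balls $B(z,\sigma(z,\rho))$ with $\sigma(z,\rho)\ge\lambda$ cover $K_t$. Each point of the compact set $K_t$ is the centre of some ball $B(z,\sigma(z,\rho))$ of positive radius, so $\lambda(t)>0$.

The function λ is nondecreasing and semialgebraic. Hence $\lambda(t)\ge ct^{1/\theta}$ for $0<t\le\operatorname{diam}X$, with suitable $c,\theta>0$. Theorem 1(a) gives $r_k\ge\lambda(t)$ whenever $x_k\in K_t$. This proves the first estimate.

Along a $C^1$ curve ξ in $S$, the locally Lipschitz function $f\circ\xi$ has right derivative $f'(\xi;\dot\xi)\ge0$ and left derivative $-f'(\xi;-\dot\xi)\le0$. It is therefore constant, and so $f(S)$ is finite.

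By (3), only $O(r^{-n})$ indices $i$ have $r_i\ge r$. For large $k$ there is thus an $i\in[k/2,k]$ with $r_i=O(k^{-1/n})$. By the first estimate, $f(x_i)$ is within $O(k^{-\theta/n})$ of an element of $f(S)$. Since $f(S)$ is finite and $f(x_i)\to f^*$, this element is $f^*$ for large $k$. The second estimate follows from $f(x_k)\le f(x_i)$.

(b) Put $x=x_k$ and $\eta=\delta/8$. Let $Q$ be the least power of two with $Q\ge2L/\eta$, and put

$$P=\lfloor(1+2L/\eta)^n\rfloor,\qquad\Gamma=Q^{2P+1},\qquad s_l=Q^lr_k .$$

For $t\le1$ the sets $A_t=\underline\partial_tf(x)$ and $C_t=-\overline\partial_tf(x)$ lie in $LB$ and increase with $t$.

For each $l\in\{0,\dots,2P\}$ with $A_{s_{l+1}}\not\subset A_{s_l}+\eta B$, choose a point of $A_{s_{l+1}}$ at distance greater than η from $A_{s_l}$. The chosen points are more than η apart, so there are at most $P$ such indices. The same holds for the sets $C_t$. Hence for some $l\le2P$, with $s=s_l$ and $t=Qs\le\Gamma r_k\le1$,

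$$A_t\subset A_s+\eta B,\qquad C_t\subset C_s+\eta B,\qquad 2Ls\le\eta t. \tag{6}$$

Write $h_A(d)=\max_{v\in A}\langle v,d\rangle$. For $d\in B$, the subgradient inequalities at the points of $B(x,s)$ and at $x+td$ give

$$t\,h_{A_s}(d)-2Ls\le f_1(x+td)-f_1(x)\le t\,h_{A_t}(d). \tag{7}$$

The same holds for $f_2$ with $C_s$ and $C_t$.

The number $2s$ is a power of two in $(r_k,1]$. By (R2) there is an $i<k$ with $r_i=2s$ and $|x_i-x|\le s$. Then $B(x,s)\subset B(x_i,r_i)\subset B(x,t)$. So $m_i=h_A-h_C$ for sets with $A_s\subset A\subset A_t$ and $C_s\subset C\subset C_t$. Put $D(d)=(f(x+td)-f(x))/t$. From (6) and (7),

$$|D(d)-m_i(d)|\le3\eta\qquad(d\in B).$$

Further, $f(x)\le f(x_{i+1})\le f(x_i+tg_i)\le f(x+tg_i)+2Ls$, so $D(g_i)\ge-\eta$. Since $g_i$ minimizes $m_i$, we get $D\ge-7\eta$ on $B$.

As in Ekeland's principle, let $y$ minimize $f(y)+\delta|y-x|$ over $B(x,t)$. On the boundary this function is at least $f(x)+\eta t$, so $y$ is an interior point. Hence $f'(y;d)\ge-\delta|d|$ for all $d$, that is, $a(y)\le\delta$.

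(c) Let $\kappa=\min_{|d|=1}f'(x^*;d)>0$. For $y=x^*+td$ with $|d|=1$ and $t>0$, convexity gives

$$f'(y;-d)\le\frac{f_1(x^*)-f_1(y)}t+\frac{f_2(y+td)-f_2(y)}t .$$

As $t\downarrow0$, the right side tends to $-f'(x^*;d)$ uniformly in $d$. Thus $a(y)>\kappa/2$ for all $y\ne x^*$ near $x^*$.

Apply (b) with $\delta=\kappa/2$ and a common Lipschitz constant $L\ge\delta$ of $f_1,f_2$ on $B(x^*,3)$. Since $r_k\to0$, the point $y$ in (b) must be $x^*$ from some index $k_0$ on. Hence $|x_k-x^*|\le\Gamma r_k$ for $k\ge k_0$.

By (3), each level occurs at most $P'=(1+4\Gamma)^n$ times from $k_0$ on. So some $i\in[k_0,k]$ has $j_i\ge(k-k_0)/P'-1$. For large $k$ we conclude that

$$\tfrac\kappa2|x_k-x^*|\le f(x_k)-f(x^*)\le f(x_i)-f(x^*)\le4L\Gamma\,2^{-(k-k_0)/P'} .$$

QED.

**Remark 4.** Unlike the bound of Theorem 1, these estimates depend on $n$, and Γ is very large.

## 5. Other choices of the radii

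We now allow arbitrary positive radii $\varepsilon_k,\mu_k$. Each step is an exact line search along an $(\varepsilon_k,\mu_k)$-direction.

**Theorem 3.** *(a) Let the sequences $(\varepsilon_k)$ and $(\mu_k)$ be prescribed. Then there are a Lipschitz function on $\mathbb R^2$ with bounded level sets and u.s.c. quasidifferential, a starting point, and a choice of $(\varepsilon_k,\mu_k)$-directions for which some limit point is not inf-stationary.*

*(b) Let a deterministic rule choose the radii and select among the directions, using the enlarged sets computed so far and the values of $f$ on the rays searched so far. Let $N\ge1$ and $x_0=0\in\mathbb R^{2N+2}$. Then there are a function with u.s.c. quasidifferential and $z,\rho,L,\sigma$ as in Theorem 1(a) such that*

$$x_0,\dots,x_N\in B(z,\sigma),\qquad\log_2(1/\sigma)\le10N+5 .$$

**Proof.** (a) Suppose first that $R=\inf_k\max(\varepsilon_k,\mu_k)>0$. Take $f(y)=\sqrt{1+|y|^2}$, with quasidifferential $[\{0\},\{\nabla f(y)\}]$ for $y\ne0$ and $[B,B]$ at $0$. Let $|x_0|=R$. If $\varepsilon_k\ge R$, the direction at $x_0$ is zero. Otherwise $\mu_k\ge R$, the enlarged sets are $\{0\}$ and $B$, and we may choose the direction $x_0/R$. The sequence stays at the non-stationary point $x_0$.

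Now let $R=0$. We construct a path, and then a function for which every unit vector is an admissible direction along that path.

*The path.* Put $q=(1,0)$, $b=(0,-1)$ and

$$G(y)=\min\{\|y-q\|_1^2,\ \|y-b\|_1-1\}.$$

This function is Lipschitz and has bounded level sets. For $i\ge0$ let

$$s_i=2^{-i-2},\qquad t_i=s_i^2/2,\qquad u_i=(1,s_i),\qquad u_i'=(0,t_i).$$

Then $G(u_i)=s_i^2>G(u_i')=t_i>G(u_{i+1})$.

On a line whose slope has modulus less than $1$, the first term of $G$ has its unique minimum at $y_1=1$, and the second at $y_1=0$. Thus the unique minimizer of $G$ is $u_i'$ on the line through $u_i,u_i'$, and $u_{i+1}$ on the line through $u_i',u_{i+1}$. On the ray from $u_i$ in the direction $(1,0)$, it is $u_i$.

Put $k_{-1}=-1$, and choose $k_i\ge k_{i-1}+2$ with $\max(\varepsilon_{k_i},\mu_{k_i})\le t_i/4$. The intended sequence is

$$x_k=u_i\quad(k_{i-1}<k<k_i),\qquad x_{k_i}=u_i'. \tag{8}$$

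*The function.* Choose $p_i\ne u_i$ on the horizontal line through $u_i$, with $|p_i-u_i|\le\min(t_i,\varepsilon_k,\mu_k)$ for all $k_{i-1}<k<k_i$. Choose $p_i'\ne u_i'$ on the horizontal line through $u_i'$, with $|p_i'-u_i'|\le\min(\varepsilon_{k_i},\mu_{k_i})$. Call these points *peaks*. They accumulate only at $0$ and $q$.

Around the peaks choose disjoint balls $B(p,\eta_p)$ that contain no $u_i$ or $u_i'$, with $0<\eta_p\le\operatorname{dist}(p,\{0,q\})^2$. Let $c-1$ be a Lipschitz constant of $G$, and put

$$f(y)=\max\Big\{G(y),\ \sup_p\big(G(p)+\eta_p-c|y-p|\big)\Big\}.$$

The term belonging to $p$ is at most $G(y)+\eta_p-|y-p|$. Hence $f=G$ outside the balls, and

$$0\le f(y)-G(y)\le4\operatorname{dist}(y,\{0,q\})^2 .$$

So $f$ is Lipschitz with bounded level sets, and it has the same minimizers as $G$ on the lines and rays above. Moreover

$$f'(p;d)=-c|d|,\qquad f'(q;d)=0,\qquad f'(0;d)=|d_1|+d_2 .$$

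*The quasidifferential.* Near a point of $\Omega=\mathbb R^2\setminus\{0,q\}$ at most one peak contributes to $f$. The first term of $G$ matters only on a bounded set. The identities

$$\min(\varphi,\psi)=\varphi+\psi-\max(\varphi,\psi),\qquad
\max(\varphi-\psi,-\chi)=\max(\varphi+\chi,\psi)-(\psi+\chi)$$

therefore represent $f$ locally on Ω as $f_1-f_2$, with $f_1,f_2$ convex and $K$-Lipschitz for one constant $K$. Average the pairs $[\partial f_1,-\partial f_2]$, as Minkowski sums, with a locally finite continuous partition of unity. This gives a u.s.c. quasidifferential on Ω whose sets lie in $KB$.

Put $M=K+c+4$, and at the special points use the following pairs instead.

| point | $\underline\partial f$ | $\overline\partial f$ |
|---|---|---|
| $p_i'$ | $KB$ | $(K+c)B$ |
| $0$ | $([-1,1]\times\{1\})+(M-2)B$ | $(M-2)B$ |
| $p_i$ | $(M+2^{-i})B$ | $(M+c+2^{-i})B$ |
| $q$ | $(M+c)B$ | $(M+c)B$ |

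Each pair gives the correct directional derivative. At $0$ and at each peak, the sets contain those at all nearby points. At $q$ they do so up to errors $2^{-i}\to0$. Thus both mappings are u.s.c. on $\mathbb R^2$. All sets except those at $q$ and the $p_i$ lie in $MB$.

At a step of (8) with $x_k=u_i$, both balls contain $p_i$. The enlarged sets are then balls centred at $0$, the lower of radius at most $M+c$ and the upper of radius greater than $M+c$. At step $k_i$, both balls contain $p_i'$ and no other special point, so the enlarged sets are $KB$ and $(K+c)B$.

In either case every unit vector is an $(\varepsilon_k,\mu_k)$-direction. Hence the method can generate (8). The origin is a limit point of this sequence, and $f'(0;(0,-1))=-1$.

(b) Put $\nu=2N+1$, and let $e_0,\dots,e_\nu$ be the standard basis. For $0\le l\le\nu$ define

$$s_l=32^{-l},\qquad z_l=s_le_l,\qquad T_l=(\nu-l)\operatorname{conv}\{0,e_{l+1},\dots,e_\nu\}.$$

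Then $T_\nu=\{0\}$, and $T_l+[0,e_l]\subset T_{l-1}$ for $l\ge1$. Put $T(z_l)=T_l$, and $T(y)=\{0\}$ at all other points.

First apply the rule to the zero function with the u.s.c. quasidifferential $[T,-T]$. The iterates stay at $0$, and at each step the enlarged sets have the form $T_{l'}$ and $-T_l$. If $l\ge l'$, the direction is zero.

If $l<l'$, the greatest distance of a point of $T_l$ from $T_{l'}$ is $\nu-l$. Indeed, this distance is attained at $(\nu-l)e_{l+1}$, and no point of $T_l$ has larger norm. Any farthest point is therefore a nonzero vertex whose nearest point in $T_{l'}$ is $0$. So the direction is a basis vector.

Since $\nu>2N$, there is an $i\in\{1,\dots,\nu\}$ with

$$g_k\ne e_i,\qquad\mu_k\notin[s_i,s_{i-1})\qquad(0\le k<N). \tag{9}$$

Let $f=f_1-f_2$, where $f_1(y)=\max(0,y_i-s_{i-1})$ and $f_2(y)=\max(0,y_i-s_i)$. Use the u.s.c. quasidifferential $[T+\partial f_1,\,-T-\partial f_2]$.

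The lower sets have changed only at points with $|y|\ge s_{i-1}$, and the upper sets only at points with $|y|\ge s_i$. Where a change occurs, the old and new sets both lie in $T_{i-1}$, respectively $-T_{i-1}$. These are the unchanged sets at $z_{i-1}$. Hence the enlarged sets at $0$ are the same as before unless $\mu\in[s_i,s_{i-1})$.

Also, $f$ vanishes on the rays from $0$ along $e_l$ for $l\ne i$. By (9) and induction, the rule receives the same information in its first $N$ steps, and $x_0=\dots=x_N=0$.

Take $z=z_i$, $\rho=16s_i$ and $L=1$. On $B(z,\rho)$ we have $f(y)=-\max(0,y_i-s_i)$. The only points $z_l$ in this ball have $l\ge i$, so all the sets there are contained in those at $z$. Thus $a(z)=1$ and $\omega(z,\rho)=\tau(z,\rho)=0$.

It follows that $\sigma=s_i=|z|$, so $0\in B(z,\sigma)$, and $\log_2(1/\sigma)=5i\le10N+5$. QED.

## 6. Further examples

The following examples are analytical; no numerical experiments are reported.

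**Example 1.** On $\mathbb R^n$, $n\ge2$, let $f=f_1-f_2$ with

$$f_1(y)=\tfrac12|y|^2+|y|,\qquad f_2(y)=\max(|y|,2y_1),$$

and use $[\partial f_1,-\partial f_2]$. The origin is stationary in Clarke's sense. However, $f'(0;d)=\min(0,|d|-2d_1)$, so $a(0)=1$.

A unit vector $d$ leads from $0$ to a lower value only if $d_1>1/2$. For uniformly distributed $d$ this has probability at most $e^{-n/8}$ [2, Lemma 2.2]. If the trial step of [9], with uniform directions, is added to a method resting at $0$, the expected waiting time is at least $e^{n/8}$.

For our method, $\omega(0,\rho)=\rho$ and $\tau(0,\rho)=\rho/2$. With $\rho=1/3$ and $L=4$ we get $\gamma=1/2$ and $\sigma=1/384$. By Theorem 1, at most eight iterates ever lie in $B(0,1/384)$, in every dimension and from every starting point.

**Example 2.** The function $|\lambda_{\max}|-|\lambda_{\min}|$ on symmetric matrices, considered in [13], equals

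$$\big(2\max(\lambda_{\max},0)-\lambda_{\min}\big)-\big(\lambda_{\max}+2\max(-\lambda_{\min},0)\big).$$

Both terms are convex and semialgebraic. Adding a positive definite quadratic to the first term makes the level sets bounded. For the resulting function, with the quasidifferential given by this decomposition, Theorems 1 and 2(a) apply from every starting point. All limit points are inf-stationary, and the values converge at a polynomial rate.
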